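# Secure State Estimation Without Finding the Attacked Sensors: A Branching Process Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When up to $s$ of $p$ noisy sensors are corrupted, secure state estimation involves two tasks. Detection finds $s$ sensors whose removal makes the measurements consistent, and mitigation estimates the state. We ask whether mitigation with optimal accuracy is computationally easier than detection. For every $2s$-sparse observable system and attacks of any magnitude, we give a randomized algorithm that estimates any linear function of the state in time $\binom{p}{2s}^{1/2}\le 2^{p/2}$, up to polynomial factors. Its error is within a factor $1+\epsilon$ of the minimax error when that constant of the system is known, and within $2+\epsilon$ otherwise. Under the Strong Exponential Time Hypothesis, this exponent is optimal at every attack ratio $s/p$, whereas detection admits no exponential improvement over trying all $\binom ps$ supports. Under that hypothesis, the worst-case costs of the two tasks therefore grow as $2^{p/2}$ and $2^p$.

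## I. Introduction

A controller whose sensors may be compromised faces two questions: which sensors to distrust, and what the state is. Shoukry et al. [1] call the corresponding tasks *detection* and *mitigation*. They encode both in one formula, with a Boolean variable for each sensor and convex constraints on the state, and solve it with a Satisfiability Modulo Theories (SMT) solver. An estimate becomes available once a consistent attack support has been found. A feedback law, however, needs only the state. This suggests the following question.

> *Is mitigation with the best possible accuracy computationally easier than detection?*

Without noise it is not, because the exact state exposes every attacked sensor through its residual. With noise this argument fails. An estimate can have optimal worst-case accuracy and still leave large residuals on attack-free sensors.

Earlier estimators for general sparse observable systems fall into two classes: (i) those that search over attack supports, and (ii) those that test candidate states computed from subsets of sensors.

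The first class includes banks of observers [2], [3], $\ell_0$ minimization [4], SMT solvers [1], [5], graph search [6], and Chebyshev centers of unions of ellipsoids [7]. It contains the estimators with the strongest error guarantees. For arbitrary attacks in the presence of noise, its worst-case bounds are those of enumerating the $\binom ps$ supports.

In the second class, Lee, Shim and Eun [8] need only $\min\{\binom ps,\binom p{2s}\}$ candidates. In the noiseless case, sampling candidates as in information set decoding [9] takes time $(5/4)^p$ up to polynomial factors. With noise, however, the residual test must be loosened, and the error bound of [8, Theorem 3] acquires an extra factor that depends on the conditioning of the system.

Polynomial time is possible under further assumptions, such as exactness of a convex relaxation [10] or eigenvalue observability in the noiseless case [11]. The minimal support problem is NP-hard in general [11]. Outside this literature, Siegel's repeated median [12] could be applied to the estimates from all sets of $p-2s$ sensors. It would read all $\binom p{2s}$ of them, which takes polynomial time when $p-2s$ is fixed.

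We determine the exponential complexity of both tasks. The contributions are as follows.

- We obtain the error guarantee of an exact solution of the formula in [1], in every norm at once, in time $\binom{p-s}{s}\le 1.619^p$ up to polynomial factors (Theorem III.2).
- We approach the minimax error for any linear function of the state in time $\binom p{2s}^{1/2}\le1.415^p$ up to polynomial factors (Theorem III.5). This is the main result.
- Under the Strong Exponential Time Hypothesis, we show that the latter exponent is optimal even if exponentially larger errors are tolerated, and that brute force is optimal for detection (Theorem IV.3).

The main algorithm runs two random searches, one assuming that the quantity of interest is small and the other that it is large. Neither has to find an attack support. We prove that the search that *lasts longer* is likely to have the correct assumption.

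Several tools are borrowed. Random exploration of a backtracking tree goes back to Knuth [13], and sampling methods for monotone subset problems are developed in [14]. Our analysis uses the Harris inequality [15]. The lower bounds use a block encoding of Cygan et al. [16] and Selman's observation that a procedure for selecting the satisfiable one of two formulas suffices to solve SAT [17].

Section II states the problems. Section III presents the estimators, and Section IV proves the lower bounds. Section V compares the exponents, and Section VI concludes.

## II. The Detection and Mitigation Problems

### A. Notation

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean or induced norm, and $H$ for binary entropy in bits. Inputs are rational, and $O^*$ hides factors polynomial in their length.

A family $\mathcal F$ of subsets of a finite set is *down-closed* if it contains all subsets of its members. We denote by $\mu_\theta$ the law of a random subset containing each element independently with probability $\theta$. For down-closed $\mathcal F$, the number $\mu_\theta(\mathcal F)$ is nonincreasing in $\theta$. The Harris inequality [15] states that any two down-closed families satisfy
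$$\mu_\theta(\mathcal F)\,\mu_\theta(\mathcal F')\le\mu_\theta(\mathcal F\cap\mathcal F').$$

### B. System and Attack Model

We use the model of [1]. A linear system $(A,C)$ has $n$ states and $p$ scalar sensors. After the known inputs are subtracted, a window of $\tau\le n$ samples from sensor $i$ takes the form
$$Y_i=\mathcal O_ix^*+E_i+\Psi_i,\qquad \|\Psi_i\|\le\psi_i,$$
where $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{\tau-1}$. The noise bounds $\psi_i$ are known. At most $s$ of the attack vectors $E_i$ are nonzero, and these are arbitrary. The bound $s$ is known and satisfies $1\le s<p/2$. We set
$$m=p-s,\qquad k=p-2s.$$

Throughout, the system is *$2s$-sparse observable*: the stacked matrix $\mathcal O_J$ has full column rank whenever $|J|=k$. The states that explain a set $T$ of sensors form the convex set
$$P_T=\{x\in\mathbb R^n:\ \|Y_i-\mathcal O_ix\|\le\psi_i\text{ for all }i\in T\}.$$

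For the analysis we fix a set $S$ of exactly $m$ attack-free sensors, so that $x^*\in P_S$. Conversely, any point of any $P_T$ with $|T|=m$ could be the true state. Algorithms need to be correct only on data that can arise from this model.

### C. The Best Achievable Error

Define the compact symmetric set
$$Z=\bigcup_{|J|=k}\{z:\ \|\mathcal O_iz\|\le\psi_i\text{ for all }i\in J\},$$
and let $\rho(v)=\max_{z\in Z}v^Tz$. Neither depends on the measurements. The following is the standard indistinguishability argument.

**Proposition II.1.**

(a) *If $x\in P_T$, $x'\in P_{T'}$ and $|T\cap T'|\ge k$, then $x-x'\in2Z$.*

(b) *No estimator of $v^Tx^*$ can guarantee an error below $\rho(v)$ with probability above $1/2$.*

*Proof.* For (a), each $i\in T\cap T'$ satisfies $\|\mathcal O_i(x-x')\|\le2\psi_i$.

For (b), take $z\in Z$ with $v^Tz=\rho(v)$, and a corresponding set $J$. Split $[p]\setminus J$ into sets $\Gamma_+$ and $\Gamma_-$ of size $s$. Put $Y_i=0$ on $J$ and $Y_i=\pm\mathcal O_iz$ on $\Gamma_\pm$. Both $z$ and $-z$ can produce these data. ∎

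### D. Problem Statement

**Problem II.2 (Detection).** Find $T\subseteq[p]$ with $|T|=m$ and $P_T\ne\emptyset$.

This is the Boolean part of [1, Problem II.1]. It asks only for a consistent support, since very small attacks cannot be identified. Given $T$, one convex program produces $x\in P_T$. Since $|T\cap S|\ge k$, this point satisfies $x-x^*\in2Z$.

**Problem II.3 (Mitigation).** Given $v\in\mathbb Q^n$, a positive $\delta\ge\rho(v)$ and $\epsilon\in(0,1)$, find $\xi$ with $|\xi-v^Tx^*|\le(1+\epsilon)\delta$.

For example, $v^Tx^*$ may be a coordinate of the delayed or current state, or a component of a state feedback.

## III. Branching-Based Estimator

### A. Overall Architecture

Algorithm 1 grows a population of sensor sets, one sensor at a time, and discards sets that fail a test. The branching rate is chosen so that a subset of $S$ has, on average, exactly one child inside $S$. The search stops when the population dies out, reaches level $m$, or *overflows* a cap $L$.

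**Algorithm 1: Grow(Test, $N$, $L$)**, where $N\le L$.

1. Let $G_0$ consist of $N$ copies of the empty set.
2. For $a=1,\dots,m$:
   - Start with an empty multiset $G_a$.
   - For each member $T$ of $G_{a-1}$ and each $i\notin T$, propose $T\cup\{i\}$ independently with probability $1/(m-a+1)$. Add it to $G_a$ if Test accepts it.
   - If $G_a$ is empty, return level $0$.
   - If $a=m$ or $|G_a|>L$, return level $a$ and the multiset $G_a$.

Every run uses at most $mpL$ coin flips and as many tests. For a family $\mathcal F$ of subsets of $[p]$, define
$$w_a(\mathcal F)=\frac{|\{T\in\mathcal F:|T|=a\}|}{\binom ma},\qquad h_{\mathcal F}(\theta)=\frac{\mu_\theta(\mathcal F)}{(1-\theta)^s}.$$

**Lemma III.1.** *Regard generations that are not reached as empty.*

(a) *The expected number of members of $G_a$ lying in $\mathcal F$ is at most $Nw_a(\mathcal F)$.*

(b) *If Test accepts every subset of $S$, then level $0$ is returned with probability at most $m/N$.*

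(c) *For $0<a<m$, we have $w_a(\mathcal F)\le p\,h_{\mathcal F}(a/m)$.*

*Proof.* Couple the algorithm with a process $\widehat G_a\supseteq G_a$ that accepts all proposals and has no cap. From one root, a given $a$-element set can be reached in $a!$ orders. Each order occurs with probability $1/(m(m-1)\cdots(m-a+1))$. The expected multiplicity of the set in $\widehat G_a$ is therefore $N/\binom ma$, which proves (a).

Let $X_a$ count the members of $\widehat G_a$ contained in $S$. For $a<m$, each has a binomial number of children inside $S$, with mean $1$ and variance at most $1$. Hence $\mathbb EX_m=N$ and $\operatorname{Var}X_m\le mN$. Chebyshev's inequality gives $\Pr(X_m=0)\le m/N$. Under the assumption of (b), none of these sets is discarded, so level $0$ can be returned only if $X_m=0$.

For (c), put $\theta=a/m$. Since $a$ is a mode of the binomial distribution with parameters $m,\theta$, and $m+1\le p$,
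$$h_{\mathcal F}(\theta)\ge w_a(\mathcal F)\binom ma\theta^a(1-\theta)^{m-a}\ge\frac{w_a(\mathcal F)}{p}.\qquad∎$$

### B. Estimation From an Unfinished Search

A consistent set containing $k$ attack-free sensors gives a good estimate, whatever else it contains. We show that the remaining sets are too few to account for an overflow. We treat convex feasibility tests as exact until Remark III.6.

**Theorem III.2.** *For any $\gamma\in(0,1)$, a randomized algorithm using $O\big(p^5\gamma^{-2}\binom{p-s}s\big)$ convex feasibility tests returns, with probability at least $1-\gamma$, a point $x$ with $x-x^*\in2Z$.*

*Proof.* Run Algorithm 1 with the test $P_T\ne\emptyset$ and the parameters
$$N=\lceil2m/\gamma\rceil,\qquad L=2\gamma^{-1}Nmp\binom ms.$$
If it returns a level $a>0$, draw $T$ uniformly from $G_a$ and output a point of $P_T$. By Proposition II.1(a), the output is correct unless $T$ belongs to
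$$\mathcal D=\{T:|T\cap S|<k\}.$$

Every member of $\mathcal D$ omits at least $s$ elements of $S$. A union bound gives $\mu_\theta(\mathcal D)\le\binom ms(1-\theta)^s$. By Lemma III.1(c), $w_a(\mathcal D)\le p\binom ms$ for $0<a<m$. Moreover, $\mathcal D$ has no member of size $m$.

Let $D$ count the members of $G_1,\dots,G_m$ lying in $\mathcal D$. By Lemma III.1(a), $\mathbb ED\le\gamma L/2$. A member of $\mathcal D$ can be drawn only after an overflow, and then with conditional probability at most $D/L$. This contributes at most $\gamma/2$ to the failure probability. Level $0$ contributes at most $\gamma/2$ by Lemma III.1(b). ∎

In particular, $\|x-x^*\|^2\le4\bar o\sum_i\psi_i^2$, where $\bar o=\max_J\|\mathcal O_J^+\|^2$ is the constant of [1] and $\mathcal O_J^+$ is the pseudoinverse. The additional factor involving $1/(1-\Delta_s)$ in the bound of [1] for undetected attacks does not appear.

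### C. Reducing the Execution Time

To reduce the cap further, we use two incompatible hypotheses. Set
$$Q=p^{3/2}\binom p{2s}^{1/2}.$$
The next lemma says that if the true hypothesis has weight above $Q$ at some level, then the false one has weight at most $Q$ at that level and at all later ones.

**Lemma III.3.** *Let $\mathcal F$ and $\mathcal F'$ be down-closed families with no common member of size $k$, and suppose that $S\in\mathcal F$. Then, for $1\le a\le b<m$,*
$$\min\{w_a(\mathcal F),\,w_b(\mathcal F')\}\le Q.$$

*Proof.* Note that $\binom pk=\binom p{2s}$. Multiplying the inequalities $((s+j)/j)^2\ge(2s+j)/j$ for $j=1,\dots,k$ gives $\binom mk^2\ge\binom pk$. Thus, if $a<k$,
$$w_a(\mathcal F)\le\binom pa\Big/\binom ma\le\binom pk\Big/\binom mk\le\binom pk^{1/2}\le Q.$$
Assume now that $a\ge k$, and put $\theta=a/m$ and $\theta'=b/m$.

We first compare the two families at the same parameter. Every member of $\mathcal F\cap\mathcal F'$ has fewer than $k$ elements. Since $p\theta\ge k$, the probabilities $\binom pj\theta^j(1-\theta)^{p-j}$ are nondecreasing for $j\le k$. The Harris inequality therefore gives
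$$\mu_\theta(\mathcal F)\mu_\theta(\mathcal F')\le\mu_\theta(\mathcal F\cap\mathcal F')\le k\binom pk\theta^k(1-\theta)^{2s}.$$
Equivalently,
$$h_{\mathcal F}(\theta)\,h_{\mathcal F'}(\theta)\le k\binom pk\theta^k.\tag{1}$$

We next pass from $\theta$ to $\theta'$. Since $S\in\mathcal F$, each member of $\mathcal F'$ meets $S$ in fewer than $k$ elements. For $J\subseteq S$, let
$$\mathcal F'_J=\{V\subseteq[p]\setminus S:\ J\cup V\in\mathcal F'\}.$$
This is a down-closed family on the ground set $[p]\setminus S$. Conditioning on the intersection with $S$, and using $m-s=k$, we obtain for $0<t<1$
$$t^{-k}h_{\mathcal F'}(t)=\sum_{J\subseteq S,\ |J|<k}\Big(\frac{1-t}{t}\Big)^{k-|J|}\mu_t(\mathcal F'_J).$$
Every summand is nonincreasing in $t$. As $\theta\le\theta'<1$, it follows that
$$h_{\mathcal F'}(\theta')\le\theta^{-k}h_{\mathcal F'}(\theta).\tag{2}$$

Combining Lemma III.1(c) with (2) and (1) gives
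$$w_a(\mathcal F)\,w_b(\mathcal F')\le p^2h_{\mathcal F}(\theta)\,h_{\mathcal F'}(\theta')\le p^2k\binom pk\le Q^2.\qquad∎$$

**Algorithm 2: Race(Test₋, Test₊)**

1. Set $N=8m$ and $L=16mNQ$.
2. Run Algorithm 1 once with each test.
3. Return the sign whose run returned the larger level, breaking ties arbitrarily.

Algorithm 2 always uses $O\big(p^{11/2}\binom p{2s}^{1/2}\big)$ tests.

**Proposition III.4.** *Let $\mathcal F_-$ and $\mathcal F_+$ be down-closed families with no common member of size $k$. Suppose that each test accepts only members of its family, and that one test accepts all subsets of $S$. Then Algorithm 2 returns the sign of that test with probability at least $3/4$.*

*Proof.* Let $\mathcal F$ be the family of that test and $a$ the level returned by its run. Let $\mathcal F'$ and $b$ refer to the other run. Every $m$-element set meets $S$ in at least $k$ elements, so $\mathcal F'$ contains no such set. Hence $b<m$.

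By Lemma III.1(b), $a\ge1$ except with probability $1/8$. Next apply Lemma III.1(a) and Markov's inequality to each of the $2m$ generations. Except with a further probability $1/8$, generation $j$ has at most $16mNw_j(\mathcal F)$ members in the first run and at most $16mNw_j(\mathcal F')$ in the second, for every $j$.

Suppose that neither exception occurs and that $a\le b$. Then $1\le a\le b<m$, so both runs ended by overflow. This forces $w_a(\mathcal F)>Q$ and $w_b(\mathcal F')>Q$, contradicting Lemma III.3. Thus $a>b$. ∎

### D. Accuracy of the Estimator

**Theorem III.5.** *Fix $\epsilon\in(0,1)$. Given a $2s$-sparse observable system, its measurements, $v\in\mathbb Q^n$ and rationals $\delta,\gamma>0$, each of the following can be achieved with probability at least $1-\gamma$ in time $O^*\big(\binom p{2s}^{1/2}\big)$.*

(a) *If $\delta\ge\rho(v)$, an estimate of $v^Tx^*$ with error at most $(1+\epsilon)\delta$.*

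(b) *With no knowledge of $\rho(v)$, an estimate with error at most $(2+\epsilon)\max\{\delta,\rho(v)\}$.*

*Proof.* For a $k$-element set $J\subseteq S$, we have $x^*=\mathcal O_J^+(Y_J-\Psi_J)$. By Cramer's rule, the norms $\|\mathcal O_J^+\|$ with $|J|=k$ have a common upper bound of polynomial bit length. We can therefore compute a number $R$ of polynomial bit length that bounds $\|x^*\|$, $|v^Tx^*|$ and $\rho(v)$.

(a) Put $\delta'=(1+\epsilon/2)\delta$. For a threshold $c$, consider the down-closed families
$$\mathcal F_\pm=\{T:\ \text{some }x\in P_T\text{ satisfies }\pm(v^Tx-c)\ge\delta'\}.$$
Membership is a convex feasibility test. By Proposition II.1(a), a common member of size $k$ would imply $2\delta'\le2\rho(v)$, which is false.

If $\pm(v^Tx^*-c)\ge\delta'$, then $S\in\mathcal F_\pm$, and Proposition III.4 applies. Repeat Algorithm 2 and take the majority verdict. Except with probability exponentially small in the number of repetitions,
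$$\text{verdict }+\ \Rightarrow\ v^Tx^*>c-\delta',\qquad\text{verdict }-\ \Rightarrow\ v^Tx^*<c+\delta'.$$

Start with $[l,u]=[-R,R]$ and take $c$ to be its midpoint. Replace $l$ by $c$ on verdict $+$, and $u$ by $c$ on verdict $-$. This preserves $l-\delta'\le v^Tx^*\le u+\delta'$. After polynomially many steps, $u-l\le\epsilon\delta$, and the midpoint has error at most $(1+\epsilon)\delta$. A union bound over the steps controls the failure probability. The time bound holds even if $\delta<\rho(v)$.

(b) Put $\epsilon_0=\epsilon/5$ and $\delta_j=(1+\epsilon_0)^j\delta$, from $j=0$ to the first index with $\delta_j\ge R$. Run (a) with each pair $(\delta_j,\epsilon_0)$. Let $I_j$ be the interval of radius $(1+\epsilon_0)\delta_j$ about the result. Return a point of $\bigcap_{j\ge j'}I_j$, where $j'$ is the smallest index for which this intersection is nonempty.

Let $j_0$ be the first index with $\delta_{j_0}\ge\rho(v)$. With enough repetitions, all $I_j$ with $j\ge j_0$ contain $v^Tx^*$ with probability at least $1-\gamma$. Then $j'\le j_0$, so the output and $v^Tx^*$ both lie in $I_{j_0}$. The error is at most
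$$2(1+\epsilon_0)^2\max\{\delta,\rho(v)\}\le(2+\epsilon)\max\{\delta,\rho(v)\}.\qquad∎$$

**Remark III.6 (Numerical tolerance).** Exact tests are unnecessary. A test must accept when $x^*$ is a witness, and it may accept only when some witness exists for the enlarged bounds $(1+\epsilon/4)\psi_i$. Enlarging the bounds multiplies $Z$ by $1+\epsilon/4$. Since $\delta'>(1+\epsilon/4)\rho(v)$, Proposition III.4 applies to the enlarged families.

Such a test takes polynomial time by the ellipsoid method [18]. Approximately minimize the largest ratio $\|Y_i-\mathcal O_ix\|^2/\psi_i^2$ among $i\in T$ with $\psi_i>0$. The domain is the rational polytope defined by $[-R,R]^n$, the half-space, and the equations $Y_i=\mathcal O_ix$ for $i\in T$ with $\psi_i=0$. In Theorem III.2, the same device replaces $2Z$ by $(2+\epsilon)Z$.

## IV. Optimality of the Execution Time

We use the randomized Strong Exponential Time Hypothesis (SETH) [19], [16]. It states that for every $\epsilon>0$ there is a $q$ such that no bounded-error algorithm decides $q$-SAT on $\nu$ variables in time $O^*(2^{(1-\epsilon)\nu})$.

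### A. Systems With Prescribed Conflicts

We first construct systems in which prescribed groups of sensors vouch for prescribed values of the first state $x_1$. Let $v_1=(1,0,\dots,0)^T$.

**Lemma IV.1.** *Let $U_1,\dots,U_M\subseteq[p]$, with $M\ge1$, be nonempty sets of size at most $r$, with labels $\beta_j\in\{0,1\}$. Suppose that $k\ge2r$, and let $\delta\in(0,1/2)$ be rational. In polynomial time one can construct a $2s$-sparse observable system with $\tau=n=1+\sum_j|U_j|$, together with noise bounds and data, such that:*

(a) *if $U_j\subseteq T$ and $x\in P_T$, then $|x_1-\beta_j|\le\delta$;*

(b) *if $\beta\in\{0,1\}$ and $T$ contains no $U_j$ with $\beta_j\ne\beta$, then $P_T$ has a point with $x_1=\beta$;*

(c) *if every $k$-element set contains some $U_j$, then $\rho(v_1)\le\delta$.*

*Proof.* Put $r_j=|U_j|$ and $\alpha_j=(-1)^j\binom Mj$. The matrix $W=(\alpha_jj^t)$, indexed by $0\le t<M$ and $1\le j\le M$, is a scaled Vandermonde matrix and is invertible. Compute an integer of polynomial bit length
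$$K\ge\max\{\|W^{-1}\|,\ 2n(2M)^Mr^2p^r\}.$$
Set $\eta=\delta/K^2$ and $\psi_i=K\eta^M$ for all $i$. Note that $M\eta<1$.

The state is $x=(x_1,z^1,\dots,z^M)$, where $z^j=(z^j_0,\dots,z^j_{r_j-1})$. Define linear forms $u_{ji}$ as follows.

- For every $i$, let $u_{0i}=x_1$.
- As $i$ runs through $U_j$, let $u_{ji}$ run through $z^j_1,\dots,z^j_{r_j-1}$ and $-\sum_{l\ge1}z^j_l$. These values are arbitrary subject to $\sum_{i\in U_j}u_{ji}=0$.
- For $i\notin U_j$, let $u_{ji}=z^j_0+\eta^M\sum_{l\ge1}i^lz^j_l$.

Take $A=\operatorname{diag}(0,\eta I_{r_1},2\eta I_{r_2},\dots,M\eta I_{r_M})$ and $C_ix=\sum_{j=0}^M\alpha_ju_{ji}$. With the convention $0^0=1$,
$$C_iA^tx=\sum_{j=0}^M\alpha_j(j\eta)^tu_{ji}.\tag{3}$$

Suppose that $\mathcal O_Jx=0$ with $|J|=k$. Since $\tau\ge M+1$, equation (3) forces $u_{ji}=0$ for all $j$ and all $i\in J$. In particular $x_1=0$. The polynomial $z^j_0+\eta^M\sum_{l\ge1}z^j_lX^l$ has degree below $r_j$ and vanishes on $J\setminus U_j$, which has at least $r_j$ elements. Thus $z^j=0$, and the system is $2s$-sparse observable.

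Let entry $t$ of each $Y_i$ be $-\eta^t\sum_{j\ge1}\alpha_jj^t\beta_j$ for $t<M$, and zero for $t\ge M$. The finite difference identity $\sum_{j=0}^M\alpha_jj^t=0$, valid for $t<M$, gives
$$(\mathcal O_ix-Y_i)_t=\eta^t(Wd_i)_t\quad(t<M),\qquad\text{where }(d_i)_j=u_{ji}-x_1+\beta_j.\tag{4}$$

If $x\in P_T$ and $i\in T$, then (4) yields $\|d_i\|\le K\eta^{1-M}\psi_i=\delta$. Averaging $(d_i)_j$ over $i\in U_j$ proves (a). The same calculation with zero data and zero labels proves (c).

For (b), set $x_1=\beta$ and $c_j=\beta-\beta_j$. If $c_j=0$, take $z^j=0$. Otherwise choose $i_j\in U_j\setminus T$, set $z^j_0=c_j$, and arrange that $u_{ji}=c_j$ on $U_j\setminus\{i_j\}$. All coordinates of $x$ then have absolute value at most $r$. For $i\in T$ and $j\ge1$,
$$|(d_i)_j|\le\eta^Mr^2p^r,\qquad|u_{ji}|\le2r^2p^r.$$
Use (4) for $t<M$ and (3) for $t\ge M$. Every entry of $\mathcal O_ix-Y_i$ has absolute value at most $2(2M)^Mr^2p^r\eta^M\le\psi_i/n$. Hence $x\in P_T$. ∎

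A *hitting set* of a family is a set that meets all its members. The next lemma adapts the encoding of [16] and is proved in the Appendix.

**Lemma IV.2.** *Fix $q$, a rational $\lambda\in(0,1)$ and $\epsilon>0$. A $q$-CNF formula on $\nu$ variables can be mapped in polynomial time to a family of nonempty subsets of $[p_0]$, of size bounded by a constant, such that:*

- *$p_0=\Theta(\nu)$ depends only on $\nu$, $\lambda p_0$ is an integer, and $H(\lambda)p_0\le(1+\epsilon)\nu+O(1)$;*
- *the smallest hitting set has at least $\lambda p_0$ elements, with equality exactly when the formula is satisfiable.*

### B. Lower Bounds

**Theorem IV.3.** *Assume SETH. Fix a rational $\sigma\in(0,1/2)$, a number $\epsilon\in(0,1)$ and a polynomial $\pi$ with nonnegative integer coefficients. On $2s$-sparse observable systems with $s=\sigma p$, no bounded-error algorithm does either of the following.*

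(a) *Solve Problem II.2 in time $O^*\big(\binom ps^{1-\epsilon}\big)$.*

(b) *Given a positive $\delta\ge\rho(v_1)$, estimate $x_1^*$ within $2^{\pi(n+p)}\delta$ in time $O^*\big(\binom p{2s}^{(1-\epsilon)/2}\big)$.*

*Proof.* In each case we decide $q$-SAT, for every $q$, in time $O^*(2^{(1-\epsilon^2)\nu})$. We stop the supposed algorithm if it exceeds its time bound. For large $\nu$, the condition $k\ge2r$ of Lemma IV.1 holds because $k=(1-2\sigma)p$ and $r$ is constant.

(a) Apply Lemma IV.2 with $\lambda=\sigma$, and take $p=p_0$. List each set twice, once with each label, and apply Lemma IV.1 with $\delta=1/4$. By parts (a) and (b) of that lemma, $P_T\ne\emptyset$ exactly when $[p]\setminus T$ is a hitting set.

If the formula is satisfiable, the data can therefore arise from the model, and the algorithm produces a hitting set of size $s$. Otherwise no such set exists. We check the output directly. The time is $O^*(2^{(1-\epsilon)H(\sigma)p_0})=O^*(2^{(1-\epsilon^2)\nu})$.

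(b) We fix the variables of the formula one at a time. Let $\Phi_0$ and $\Phi_1$ be obtained from the current formula by adding a unit clause that sets the next variable to $0$ or $1$. Encode them by Lemma IV.2, with $\lambda=2\sigma$, on disjoint copies of $[p_0]$. Thus $p=2p_0$ and $s=\lambda p_0=\sigma p$. Give the sets encoding $\Phi_\beta$ the label $1-\beta$. Apply Lemma IV.1 with $\delta=2^{-\pi(n+p)}/3$, noting that $n$ does not depend on $\delta$.

Suppose that $\Phi_\beta$ is satisfiable and $\Phi_{1-\beta}$ is not. Some $s$ sensors then hit every set labeled $1-\beta$. By Lemma IV.1(b), the data can arise from a state with $x_1^*=\beta$ and an attack on these sensors.

Hitting both families requires at least $2s+1$ sensors, so every $k$-element set contains a listed set. By Lemma IV.1(c), $\rho(v_1)\le\delta$. The estimate is therefore within $1/3$ of $\beta$, and rounding it recovers $\beta$.

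If both formulas are satisfiable, or neither is, either value of the variable preserves the answer. We amplify each call by majority vote, fix all $\nu$ variables, and check the final assignment. Since $\binom p{2s}^{1/2}\le2^{H(\lambda)p_0}$, the time is again $O^*(2^{(1-\epsilon^2)\nu})$. ∎

When almost half the sensors may be attacked, the separation does not need SETH.

**Proposition IV.4.** *Fix $k\ge4$. For systems with $p-2s=k$, mitigation takes randomized polynomial time, while detection is NP-hard.*

*Proof.* The first claim follows from Theorem III.5, since $\binom p{2s}\le p^k$.

For the second, take a vertex cover instance with $p$ vertices and budget $s$. Adding an isolated vertex raises $p-2s$ by one. Adding a disjoint triangle and raising the budget by two lowers it by one. Both operations preserve the answer, so we may assume that $p-2s=k$. Now use the edges, with $r=2$, as the listed sets in the proof of Theorem IV.3(a). ∎

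**Remark IV.5.** Multiplying the noise bounds by $\Lambda$ replaces $\delta$ by $\Lambda\delta$ in Lemma IV.1(a). With $\delta=1/(4p)$, the detection lower bounds therefore also hold when $T$ need only pass the aggregate least-squares test of [1] at zero tolerance.

## V. Comparison of Running Times

The table lists the limit of $p^{-1}\log_2(\text{bound})$ at several attack ratios. The last column gives the largest exponential base over all ratios.

| Method | Bound | $s/p=0.1$ | $0.25$ | $1/3$ | $0.45$ | Base |
|---|---|---|---|---|---|---|
| Search over supports | $\binom ps$ | 0.469 | 0.811 | 0.918 | 0.993 | $2$ |
| Candidates [8], with a weaker error bound | $\min\{\binom ps,\binom p{2s}\}$ | 0.469 | 0.811 | 0.918 | 0.469 | $(27/4)^{1/3}$ |
| Theorem III.2 | $\binom{p-s}s$ | 0.453 | 0.689 | 0.667 | 0.376 | $(1+\sqrt5)/2$ |
| Theorem III.5 | $\binom p{2s}^{1/2}$ | 0.361 | 0.500 | 0.459 | 0.234 | $\sqrt2$ |

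Under SETH, the first row is optimal for detection and the last is optimal for mitigation. Detection becomes steadily harder as the attack ratio grows. Mitigation is hardest when a quarter of the sensors may be attacked.

These comparisons are asymptotic. We have not implemented the algorithms, and the polynomial factors proved here are too large to give an advantage for a few dozen sensors.

## VI. Conclusions

With bounded noise, optimal estimation does not require finding a consistent attack support. Comparing the lifetimes of two branching processes suffices, at worst-case cost $O^*(2^{p/2})$. Under SETH this exponent is optimal, and it is half the exponent of detection. Proposition III.4 uses no linear structure, so it also applies to other sensor models that have a consistency test.

The estimators have a small probability of error and produce no certificate. The lower bounds use ill-conditioned systems and count the model as part of the input. We leave open whether the algorithms can be derandomized at the same cost, whether unlimited preprocessing of the model helps, and whether the guarantee $x-x^*\in2Z$ can be achieved in time $O^*(2^{p/2})$.

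## Appendix

*Proof of Lemma IV.2.* We may assume that no clause is empty. Choose a constant $g$ such that $d=\lambda g$ is an integer and
$$\ell=\Big\lfloor\log_2\binom gd\Big\rfloor\ge\frac{H(\lambda)g}{1+\epsilon}.$$
This is possible because $\binom gd\ge2^{H(\lambda)g}/(g+1)$.

Divide the variables into $\lceil\nu/\ell\rceil$ groups of size at most $\ell$. Give each group its own block of $g$ elements, so that $p_0=g\lceil\nu/\ell\rceil$. Encode the assignments to a group by distinct $d$-element subsets of its block. The family consists of:

1. every $(g-d+1)$-element subset of each block;
2. the complement, within its block, of each $d$-element subset that encodes no assignment;
3. for each clause and each falsifying assignment to the groups it involves, the union of the complements of the corresponding codes within their blocks.

These sets are nonempty, have size at most $qg$, and are polynomial in number.

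The sets of the first type are all hit exactly when at least $d$ elements are chosen from every block. A choice of exactly $d$ elements misses the complement of a $d$-element subset only when it equals that subset. Consequently, the hitting sets of size $\lambda p_0$ are exactly the encodings of satisfying assignments. ∎
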